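# Streamed Counting of Distinct Elements with Regrowing Area

Claude

*Autonomous unpublished manuscript*

## Beating All Area Cutting Methods for Grouped Counts and for Growing Sketches

## ABSTRACT

Most sketches for counting distinct elements ignore repeated items. Such sketches are the area cutting processes, and the optimality theory of the martingale estimator is set within this class. This paper proves that the whole class is asymptotically suboptimal for two distinct counting problems.

The first problem is to count the distinct elements in each of $K$ groups of an insertion-only stream. Each count must be correct, with constant probability, to within $\epsilon$ times a symmetric norm of the vector of counts. For every such norm, every $\epsilon\le1/60$, and a polynomially large universe, the optimal space is determined up to polylogarithmic factors in three classes: area cutting processes, mergeable summaries, and all one-pass algorithms. For the Euclidean norm the first two classes need $\tilde\Theta(\sqrt K/\epsilon^2)$ bits, while the one-pass optimum is $\tilde\Theta(\sqrt K/\epsilon+1/\epsilon^2)$. The same bounds hold for estimating that norm. The optimum is attained by a short algorithm whose uncut area grows back.

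The second problem is a single count $n$ with no prior estimate. With ideal hashing, error $O(\sqrt n)$ is achieved with constant probability in $O(n)$ expected bits. An area cutting process with this accuracy for all $n\le N$, on a universe of size at least $200N^2$, needs $\Omega(n\log\log N)$ expected bits for some $n$.

**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Probabilistic algorithms; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical algorithms and problems

**Keywords**

distinct elements, area cutting process, multigraph streams, space lower bounds

## 1. INTRODUCTION

Distinct counts are often wanted for many groups at once. A service counts its users by country, and a network monitor counts the destinations contacted by each source [1, 20]. In graph terms, these counts are the degrees in a stream with repeated edges [7].

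The usual way to avoid double counting is to use a sketch that never changes on a duplicate. Ting [19] showed that every such sketch is an *area cutting process*: the set of items that can still modify it only shrinks. Ting and Cohen [6] introduced the martingale estimator for these sketches, and Pettie, Wang and Yin [18] proved it optimal among unbiased methods that ignore duplicates. Pettie and Wang [17] asked whether the restriction excludes useful designs. The exceptions they survey either have an error that does not vanish as memory grows or, like the sampler of [5], do not save space.

This paper shows that the restriction has a polynomial cost. An area cutting process must keep enough uncut area in *every* group for the case that this group later becomes the largest. A sketch whose area can grow back pays for precision only in the groups that do become large. It then reacts to duplicates of items it once ignored, but a simple reweighting keeps its estimate unbiased.

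Table 1 gives the resulting bounds. The quantities $A$ and $B$ depend only on the norm and are defined in section 2. For the $\ell_p$ norm, $A=K^{1-1/p}$ and $B=\max\{1,K^{1-2/p}\}$.

| Class of methods | Any symmetric norm | Euclidean norm |
|---|---|---|
| Area cutting processes | $\tilde\Theta(A/\epsilon^2)$ | $\tilde\Theta(\sqrt K/\epsilon^2)$ |
| Batch (mergeable) methods | $\tilde\Theta(A/\epsilon^2)$ | $\tilde\Theta(\sqrt K/\epsilon^2)$ |
| All one-pass algorithms | $\tilde\Theta(A/\epsilon+B/\epsilon^2)$ | $\tilde\Theta(\sqrt K/\epsilon+1/\epsilon^2)$ |

Table 1: Bits needed to estimate any given group's count to within $\epsilon\|n\|$ with probability $2/3$, where $n$ is the vector of counts. The lower bounds assume $\epsilon\le1/60$ and at least $10^4K^2/\epsilon^6$ possible items per group. The same bounds hold for estimating $\|n\|_p$ when $p\ge2$ is a fixed integer.

For example, take the Euclidean norm, $K=\epsilon^{-2}$, and a universe of polynomial size. Then $\tilde O(K)$ bits suffice, while every sketch that ignores duplicates and every mergeable sketch needs $\Omega(K^{3/2})$. The advantage of streaming over batch methods, a constant factor in [19], is polynomial for this problem.

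An unbounded gap also appears for a single count when the sketch is allowed to grow with the data. For $0\le\beta\le1/2$ and ideal hashing, error $O(n^{(1+\beta)/2})$ costs $O(n^{1-\beta})$ expected bits, with constants independent of $\beta$. Over an unbounded range of cardinalities, area cutting processes lose a factor $\Omega(\log(1/\beta))$ as $\beta\to0$. At $\beta=0$ they lose a factor $\Omega(\log\log N)$ over the range $n\le N$.

Section 2 defines the problems and the three classes. Section 3 gives the new estimator and relates it to existing methods. Section 4 proves the lower bounds of table 1, and section 5 treats the single count.

## 2. PROBABILISTIC COUNTING BY GROUP

A stream is a sequence of items $(g,x)\in[K]\times[U]$, fixed in advance, with arbitrary repetitions and no deletions. Let $n_g$ be the number of distinct items in group $g$, and let $n=(n_1,\dots,n_K)$. The notation $\tilde O$ hides factors polynomial in $\log(KU/\epsilon)$.

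A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. We scale it so that each basis vector $e_g$ has norm 1. Two problems are considered, each with success probability at least $2/3$ on every stream.

* **Point query.** Given $g$ after the stream ends, estimate $n_g$ to within $\epsilon\|n\|$.
* **Norm estimation.** Estimate $\|n\|$ to within $\epsilon\|n\|$.

Let $\lambda_k$ be the norm of a vector with $k$ ones and all other entries zero, and define
$$A=\frac{K}{\lambda_K},\qquad B=\max_{k\le K}\frac{k}{\lambda_k^2}.$$
Every vector $z$ satisfies
$$\|z\|_1\le A\|z\|,\qquad \|z\|_2^2\le B(1+\ln K)\|z\|^2. \tag{1}$$
The first inequality follows by averaging $|z|$ over all permutations. The second holds because the $k^{th}$ largest entry of $|z|$ is at most $\|z\|/\lambda_k\le\|z\|\sqrt{B/k}$.

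### 2.1 Three classes of methods

A *one-pass algorithm* updates a state of $m$ bits by a rule that depends on a random seed. Its answer is a function of the final state, the seed and the query. The lower bounds do not charge for the seed, so they allow ideal hash functions.

An *area cutting process* is a one-pass algorithm in which, for every seed, an item that has already occurred leaves the state unchanged. The state includes any running estimate, so martingale estimators belong to this class.

A *batch method* accepts any division of the stream into blocks. It summarizes each block separately in $m$ bits using a shared seed, and it answers from the list of summaries. Every mergeable sketch of $m$ bits, including every linear sketch, gives a batch method.

For a fixed seed, the *uncut region* $F(S)$ of a state $S$ is the set of items that would change $S$. The following lemma restates the area cutting representation of [17, 19].

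LEMMA 1. *Let $S$ be a reachable state of an area cutting process. No stream leading to $S$ contains an item of $F(S)$, and no item outside $F(S)$ changes the state at any later time.*

PROOF. The first claim is the definition. Suppose a stream $\sigma$ leads to $S$ and $x\notin F(S)$. Then $\sigma x$ also leads to $S$. After any continuation $\tau$ the state is therefore the one reached by $\sigma x\tau$, for which $x$ is a duplicate. □

## 3. AREA REGROWING PROCESSES

The new sketch samples each group at a rate that *increases* with the size of the group. It has one parameter $W$, a power of two. Let $u$ and $v$ be independent hash functions from items to $\{0,\dots,W-1\}$, each uniform and pairwise independent. The function $v$ drives a coarse count $|C_g|$ for each group, and this count sets the rate at which $u$ samples. Only nonempty sets $C_g$ are stored.

**Algorithm 1** Update of the regrowing sketch.

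```
function Update(g, x)
    if v(g, x) = 0 then add x to the set C_g
    r ← min(W, 1 + |C_g|)
    if u(g, x) < r then
        store (g, x) with weight W/r, replacing any earlier weight
    end if
end function
```

The estimate $\hat N_g$ is the total weight stored for group $g$. A duplicate can enter the sample after its first copy was rejected. It can also lower the estimate by replacing an old weight.

THEOREM 1. *The estimates $\hat N_g$ are unbiased and uncorrelated, and*
$$\mathrm{Var}(\hat N_g)\le2W^2\ln(1+n_g/W).$$
*The expected number of stored items is at most $2\|n\|_1/W+\|n\|_2^2/W^2$.*

PROOF. Condition on $v$, and let $r_x$ be the value of $r$ at the last occurrence of $(g,x)$. Within a group, $r$ never decreases. The item is therefore in the final sample exactly when $u(g,x)<r_x$, and its weight is then $W/r_x$. The contributions of distinct items are pairwise independent, with mean 1 and variance $W/r_x-1$. The conditional means do not depend on $v$, so the estimates are unbiased and uncorrelated.

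Let $x$ be the $k^{th}$ distinct item of the group, and let $c$ count the items among the first $k$ with $v=0$. Then $W/r_x-1\le W/(1+c)$. The count $c$ has mean $\mu=k/W$ and variance at most $\mu$. The identity
$$\frac1{1+c}=\frac1{1+\mu}-\frac{c-\mu}{(1+\mu)^2}+\frac{(c-\mu)^2}{(1+\mu)^2(1+c)}$$
gives $\mathbb E\frac1{1+c}\le\frac2{1+\mu}$. Hence
$$\mathrm{Var}(\hat N_g)\le\sum_{k=1}^{n_g}\frac{2W^2}{W+k}\le2W^2\ln(1+n_g/W).$$

Finally, $\mathbb E|C_g|=n_g/W$, and each item of the group is in the sample with probability at most $(1+n_g/W)/W$. □

### 3.1 Space requirements

The right value of $W$ depends on $\|n\|$, which is unknown. Running all values under a common memory limit removes this difficulty.

THEOREM 2. *Let $\epsilon\le1/2$. For every symmetric norm, point queries can be answered in one pass with $\tilde O(A/\epsilon+B/\epsilon^2)$ bits, including the hash functions. They can also be answered with $\tilde O(A/\epsilon^2)$ bits by a mergeable area cutting process. Both bounds hold for estimating $\|n\|_p$ when $p\ge2$ is a fixed integer.*

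PROOF. Assume the stream is nonempty and write $R=\|n\|$, so that $1\le R\le KU$ and $n_g\le R$. By theorem 1, the variances $V_g=\mathrm{Var}(\hat N_g)$ satisfy
$$V_g\le\min\{\eta Rn_g,\ \eta^2R^2\} \tag{2}$$
with $\eta=\eta(W)=(2W/R)\sqrt{\ln(e+R/W)}$. Note that $\eta(W/2)^2\le\eta(W)^2/2$ and that $W=1$ gives exact counts. By Chebyshev's inequality, a point query fails with probability at most $\eta^2/\epsilon^2$.

For the $\ell_p$ norm, run $p$ independent copies and form $\sum_g\prod_{i=1}^p\hat N_g^{(i)}$. This is unbiased for $R^p$, and its terms are uncorrelated. When $\eta\le1$, its variance is
$$\sum_g\left[(n_g^2+V_g)^p-n_g^{2p}\right]\le2^p\sum_g\left(n_g^{2p-2}V_g+V_g^p\right)\le2^{p+1}\eta^2R^{2p}.$$
Here we used (2) and $\|n\|_{2p-2}\le\|n\|_p$. Its $p^{th}$ root therefore fails with probability $O(\eta^2/\epsilon^2)$.

Let $c$ be a small constant. Let $W^*$ be the largest power of two with $\eta(W^*)\le c\epsilon$, or 1 if there is none. Then $W^*\le R$ and $W^*=\Omega(\epsilon R/\sqrt{\log(1/\epsilon)})$. By (1) and theorem 1, the run with $W^*$ stores $\tilde O(A/\epsilon+B/\epsilon^2)$ items in expectation, a bound that does not involve $R$.

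Run every power of two $W\le KU$. Discard a run when its size exceeds ten times this bound, and answer from the smallest surviving $W$. Sizes only increase, so $W^*$ survives with probability at least $0.9$. If no run were discarded, the failure probabilities of the runs with $W\le W^*$ would be bounded by a geometric series with sum $O(c^2)$. Thus the answer is correct with probability at least $2/3$.

For the second bound, keep only the items with $v=0$ and give each the weight $W$. For $W\le R$, this satisfies (2) with $\eta=\sqrt{W/R}$ and stores $\|n\|_1/W\le A/\eta^2$ items in expectation. The same argument applies. The state now depends only on the set of items seen, and two states are merged by taking unions and applying the memory limit. □

### 3.2 Existing methods

The closest earlier algorithm is the distinct sample-and-hold method of Afek et al. [1], which starts a counter for a group once one of its items is sampled. It also reacts to duplicates. It gives every sampled group a counter of the same size, so its stated guarantees lead to $\tilde O(A/\epsilon^3)$ bits for our problem. Algorithm 1 instead raises the precision gradually. Analyzing an item through its last occurrence is an idea used in [5].

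Cormode and Muthukrishnan [7] introduced degree moments of multigraph streams and estimated the second moment in $\tilde O(\sqrt K)\cdot\mathrm{poly}(1/\epsilon)$ space. Jayram and Woodruff [14] proved an $\Omega(K^{1-1/p})$ lower bound for the $p^{th}$ moment in streams with deletions. Błasiok et al. [4] characterized symmetric norms of ordinary frequency vectors, in which every repetition counts.

## 4. OPTIMALITY

Throughout this section, $\epsilon\le1/60$ and $U\ge10^4K^2/\epsilon^6$. Entropy and mutual information are measured in nats, so a state of $m$ bits has entropy at most $m$.

### 4.1 From estimation to testing

The Hellinger distance is given by $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$. We use its standard properties [3]. It is a metric and does not increase under processing. Its square is jointly convex, subadditive over products, and at most half the Kullback–Leibler divergence. Total variation distance is at most $\sqrt2\,h$.

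Two further inequalities are needed. If $T$ has law $T_z$ given $Z=z$, and $Z'$ is an independent copy of $Z$, then
$$\mathbb E\,h^2(T_Z,T_{Z'})\le2\,\mathbb E\,h^2(T_Z,\bar T)\le I(T;Z), \tag{3}$$
where $\bar T$ is the marginal law. The first step holds because the mean of the vectors $\sqrt{T_Z}$ minimizes their expected squared distance to a point.

If $P_\pm=(\frac12\mp\delta)P+(\frac12\pm\delta)Q$, then
$$h^2(P_+,P_-)\le8\delta^2h^2(P,Q). \tag{4}$$
Indeed, $(\sqrt{P_+}-\sqrt{P_-})^2\le4\delta^2(P-Q)^2/(P+Q)\le8\delta^2(\sqrt P-\sqrt Q)^2$ pointwise.

A *test of scale $R\ge1$* consists of a number $s\ge0$, a random index $j$, and two random streams $\sigma_-$ and $\sigma_+$. The index determines a group $g$ and a vector $n^\circ$ with $n^\circ_g=0$ and $\|n^\circ\|\le R$. Given $j$, each of the following must hold with probability at least $0.99$.

* The counts of $\sigma_-$ are $n^\circ+n_ge_g$ with $n_g\le s$.
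* The counts of $\sigma_+$ are $n^\circ+n_ge_g$ with $s+30\epsilon R\le n_g\le3R$.

LEMMA 2. *Given a test, any method for point queries or norm estimation has a seed for which the laws of its final state under $\sigma_-$ and $\sigma_+$ satisfy $\mathbb E_jh^2\ge0.04$. For a batch method, the final state means the list of summaries.*

PROOF. A successful point query for $g$ has error at most $4\epsilon R$, so it distinguishes the two cases.

For norm estimation, append $\lceil2R\rceil$ new items to group $g$, a device also used in [10]. The function $\phi(z)=\|n^\circ+ze_g\|$ is convex, with $\phi(0)\le R$ and $\phi(z)\ge z$. Its slope beyond $2R$ is therefore at least $1/2$. The ranges of the norm in the two cases are now separated by at least $15\epsilon R$. Both norms are at most $7R$, so a successful estimate again distinguishes the cases.

In either problem the distinguishing advantage is at least $1/3-0.02>0.3$. Some seed attains this advantage on average over $j$, and for that seed $2\,\mathbb E_jh^2\ge0.09$. □

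Two of the tests share a random background. Divide each group into $w=\lceil\epsilon^{-2}\rceil$ *slots*, giving $J=Kw$ slots in all. Put $R=w\lambda_K$, and give each slot its own $L=200\lceil R\rceil^2$ items. The assumption on $U$ leaves room for the items appended in lemma 2.

Choose one item $a_k$ uniformly and independently in each slot $k$. Block 0 lists all of $a=(a_1,\dots,a_J)$. An *ordinary block* lists each $a_k$ independently with probability $1/4$, in slot order. We write a block as $X=(X_1,\dots,X_J)$, with $X_k=\emptyset$ for an absent item. Ordinary blocks contain only duplicates.

### 4.2 Area cutting processes and batch methods

A *$\pm$ run* over a set $V$ consists of $t$ independent steps. Each step presents a uniform item of $V$ with probability $\frac12\pm\delta$, and otherwise presents nothing.

Suppose an area cutting process starts a run in a state whose uncut region covers a fraction $q$ of $V$. By lemma 1, items outside that region may be replaced by nothing. After this replacement, an empty step and a uniform item have squared distance $1-\sqrt{1-q}\le q$. By (4), the final states after the two runs satisfy
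$$h^2\le8\delta^2tq. \tag{5}$$

THEOREM 3. *For every symmetric norm, an area cutting process or batch method for point queries or norm estimation needs $m=\Omega(A/\epsilon^2)$ bits.*

PROOF. Let $j$ be a uniform slot, let $g$ be its group, and put $t=\lceil R\rceil$ and $\delta=30\epsilon$. The stream $\sigma_\pm$ is block 0 followed by $t$ blocks. These are ordinary except in slot $j$, which carries a $\pm$ run over its $L$ items, one step per block.

The items of the run differ from each other and from $a_j$, except with probability at most $t^2/L=1/200$. Their number is within $\delta t/2$ of $(\frac12\pm\delta)t$, except with probability at most $1/(\delta^2t)\le1/900$. This is a test of scale $R$, with $s=w+(1-\delta)t/2$. Fix the seed given by lemma 2.

*Area cutting.* Let $S$ be the state after block 0, and let $q_k(S)$ be the uncut fraction of slot $k$. By lemma 1, a state $\sigma$ is reached with probability at most $\prod_k(1-q_k(\sigma))\le\exp(-\sum_kq_k(\sigma))$. Thus
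$$\mathbb E\sum_kq_k(S)\le H(S)\le m.$$
The later background items have no effect, so (5) gives $\mathbb E_jh^2\le8\delta^2tm/J$.

*Batch.* Given $a$ and $j$, the summaries are independent. For one of the $t$ blocks, let $P_x$ be the law of its summary when $X_j=x$. By (4) and convexity, this block contributes at most $8\delta^2\,\mathbb E_bh^2(P_\emptyset,P_b)$, where $b$ is a uniform item of the slot.

The laws $P_x$ do not depend on $a_j$. After averaging over $a$, we may therefore replace $b$ by $a_j$. Let $M$ be the summary that would be computed if the block were ordinary. Two independent copies of its entry $X_j$ differ with probability $3/8$ given $a$, so (3) gives
$$\mathbb E\,h^2(P_\emptyset,P_{a_j})\le\tfrac83I(M;X_j\mid a).$$
The entries of an ordinary block are independent given $a$, so $\sum_jI(M;X_j\mid a)\le m$. Summing over blocks gives $\mathbb E_jh^2\le22\delta^2tm/J$.

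In both cases, $m=\Omega(J/(\delta^2t))=\Omega(A/\epsilon^2)$. □

### 4.3 All one-pass algorithms

A general algorithm has no region that it must ignore. The next lemma shows that a background of duplicates has a similar effect: each new item contributes only $O(m/J)$ to the squared distance. The first step of the proof is Jayram's subadditivity argument [13]. The second adapts the conditional information method of [3].

LEMMA 3. *Let $t$ be a power of two. Let $\sigma_-$ be block 0 followed by $t$ ordinary blocks. Obtain $\sigma_+$ by setting entry $j$ of block $i$ to an independent uniform item $b_i$ of slot $j$, for $i=1,\dots,t$. For a uniform slot $j$, the final states of any deterministic one-pass algorithm with $m$ bits satisfy $\mathbb E_jh^2\le168\,tm/J$.*

PROOF. Let $S_i$ be the state after block $i$.

*Step 1: reduction to one block.* Fix $j$, $a$ and the $b_i$. For $E\subseteq[t]$, let $\Pi_E$ be the law of $(S_0,\dots,S_t)$ when exactly the blocks in $E$ are modified. This law is a product of transition probabilities, one for each block. For disjoint $E$ and $E'$ we thus have $\Pi_E\Pi_{E'}=\Pi_\emptyset\Pi_{E\cup E'}$ pointwise, and so
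$$h(\Pi_E,\Pi_{E'})=h(\Pi_\emptyset,\Pi_{E\cup E'}).$$

Given a partition of $[t]$ into an even number $z$ of parts, let $\Phi$ be the sum of $h^2(\Pi_\emptyset,\Pi_E)$ over its parts. Since $h$ is a Euclidean distance, the sum of $h^2(\Pi_E,\Pi_{E'})$ over unordered pairs of parts is at most $z\Phi$. A random perfect matching contains each pair with probability $1/(z-1)$. Hence the parts can be merged in pairs while multiplying $\Phi$ by at most $z/(z-1)$. Start from singletons and repeat. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<3.5$,
$$h^2(\Pi_\emptyset,\Pi_{[t]})\le3.5\sum_{i=1}^th^2(\Pi_\emptyset,\Pi_{\{i\}}). \tag{6}$$

*Step 2: one block.* Fix $i$, and now let $a$ and $b=b_i$ be random. Let $X$ be block $i$, let $T=(S_{i-1},S_i)$, and let $G$ consist of $a$ and all the other blocks. The whole trajectory is a function of $(G,T)$.

Generate an ordinary $X$ in two stages. Each slot is *open* with probability $1/2$. A closed slot is empty, and an open slot $k$ holds $a_k$ with probability $1/2$. Put $D_k=a_k$ for an open slot and $D_k=*$ for a closed one. Given $D=(D_k)$, the pairs $(X_k,a_k)$ are independent. Therefore
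$$\sum_jI(T;X_j,a_j\mid D)\le H(T)\le2m. \tag{7}$$

Condition on $D'=(D_k)_{k\ne j}$. The entries $(X_k)_{k\ne j}$ are then independent of $G$. Let $T_{x,y}$ be the law of $T$ when $a_j=y$ and $X_j$ is set to $x$. It factors as
$$T_{x,y}(\sigma,\sigma')=\mu_y(\sigma)\,\nu_x(\sigma'\mid\sigma),$$
where $\mu_y$ is the law of $S_{i-1}$ and $\nu_x$ is the transition law of block $i$.

Given all of $G$, the law of $S_i$ is still $\nu_x(\cdot\mid S_{i-1})$. So, given $a_j=y$, the joint laws of $(G,T)$ under $X_j=x$ and under $X_j=b$ are at distance exactly $h(T_{x,y},T_{b,y})$. An ordinary block mixes $x=\emptyset$ and $x=y$. By convexity,
$$\mathbb E\,h^2(\Pi_\emptyset,\Pi_{\{i\}})\le\mathbb E\max_{x\in\{\emptyset,y\}}h^2(T_{x,y},T_{b,y}), \tag{8}$$
where the right side averages over $D'$ and independent uniform $y$ and $b$.

The factorization gives $h(T_{b,y},T_{\emptyset,b})=h(T_{b,b},T_{\emptyset,y})$. For $x\in\{\emptyset,y\}$, the triangle inequality then yields
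$$h(T_{x,y},T_{b,y})\le h(T_{b,b},T_{\emptyset,b})+2h(T_{\emptyset,b},T_{\emptyset,y})+h(T_{\emptyset,y},T_{y,y}).$$
Every law on the right occurs in the unmodified stream. Define
$$I_0=I(T;a_j\mid D',\ j\text{ closed}),\qquad I_1=I(T;X_j\mid D',a_j,\ j\text{ open}).$$
By (3), the middle distance has mean square at most $I_0$, and each outer distance has mean square at most $2I_1$. By Minkowski's inequality, (8) is at most
$$\left(2\sqrt{2I_1}+2\sqrt{I_0}\right)^2\le12(I_0+I_1)=24\,I(T;X_j,a_j\mid D).$$
By (7), its average over $j$ is at most $48m/J$. Substituting into (6), and using convexity to remove the conditioning on $a$ and the $b_i$, proves the lemma. □

The second term of the lower bound uses the strong data processing inequality for a binary symmetric channel [2]. If $Z\to X\to Y$ is a Markov chain, $X$ is a uniform bit, and $Y$ is $X$ flipped with probability $\frac12-\delta$, then $I(Z;Y)\le4\delta^2I(Z;X)$. This part of the argument follows the approach to correlation estimation in [12].

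THEOREM 4. *For every symmetric norm, a one-pass algorithm for point queries or norm estimation needs $m=\Omega(A/\epsilon+B/\epsilon^2)$ bits.*

PROOF. In lemma 3, choose a power of two $t$ with $30\epsilon R\le t<60\epsilon R$. The group containing slot $j$ has count $w$ under $\sigma_-$. Under $\sigma_+$ it has count $w+t\le2R$, except with probability at most $1/200$. This is a test of scale $R$, so lemmas 2 and 3 give $m=\Omega(J/t)=\Omega(A/\epsilon)$.

Next choose $k$ with $B=k/\lambda_k^2$, and put $\delta=60\epsilon\lambda_k$. If $\delta>1/2$, then $B/\epsilon^2\le120k/(\epsilon\lambda_k)\le120A/\epsilon$ by (1), and we are done.

Otherwise use $k$ groups of $w$ slots, with two items in each slot. A vector in $\{0,1\}^w$ selects one item from each slot of a group. First present independent uniform vectors $x^1,\dots,x^k$, one for each group, reaching a state $S$. Then present a vector $y$ to a uniformly chosen group $g$. Under $\sigma_+$, the vector $y$ is uniform and independent of the past. Under $\sigma_-$, it is $x^g$ with each bit flipped independently with probability $\frac12-\delta$.

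The count $n_g-w$ is binomial, with mean $w/2$ or $w/2-\delta w$. It is within $\delta w/4$ of its mean except with probability at most $4/(\delta^2w)<0.01$. Since $\delta w/2=30\epsilon w\lambda_k$, this is a test of scale $w\lambda_k$.

Fix the seed given by lemma 2. The divergence of the law of $(S,y)$ under $\sigma_-$ from its law under $\sigma_+$ equals $I(S;y)$, computed under $\sigma_-$. Writing $x=x^g$,
$$I(S;y)=\sum_lI(S,y_{<l};y_l)\le\sum_lI(S,x_{<l};y_l)\le4\delta^2\sum_lI(S,x_{<l};x_l)=4\delta^2I(S;x).$$
The average over $g$ is at most $4\delta^2m/k$. Hence $m=\Omega(k/\delta^2)=\Omega(B/\epsilon^2)$. □

Theorems 2, 3 and 4 establish table 1.

## 5. A SINGLE COUNT OF UNKNOWN SIZE

Now let there be one group, with cardinality $n$. The sketch may grow with the data, as frequency sketches do in [8]. Its size is the length of a prefix-free encoding of the state held between items. Hash functions are ideal and are not charged for.

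Fix $0\le\beta\le1/2$. If $n$ is known to within a constant factor, linear counting on a virtual bitmap [9, 21] gives error $O(n^{(1+\beta)/2})$ in $O(n^{1-\beta})$ bits. This section shows that a regrowing sketch can do the same with no prior estimate, while area cutting loses an unbounded factor as $\beta\to0$.

### 5.1 Linear counting with regrowing area

Let $\rho$ be a hash function with $P(\rho(x)>j)=2^{-j}$ for $j\ge0$. The *phase* is the largest value of $\rho$ seen so far, including the current item. For each $i\ge1$, table $i$ has $2^i$ cells and an independent uniform hash function $f_i$ into $[2^i]$.

During phase $j\le i$, only the first
$$k_{ij}=\left\lceil2^{(1-\beta)i-(i-j)/2}\right\rceil$$
cells of table $i$ are watched. An item that hashes to a watched cell stamps it with the current phase, replacing any earlier stamp. Almost surely, each item stamps finitely many cells. Table $i$ is deleted when the phase exceeds $i$.

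In phase $i$, let $Y_j$ be the number of cells of table $i$ with stamp $j$. Define
$$\hat p=\sum_{j\le i}\frac{Y_j}{k_{ij}},\qquad \hat N=\frac{\ln(1-\min\{\hat p,63/64\})}{\ln(1-2^{-i})}.$$
Older phases contribute less and are measured on fewer cells, as in multilevel Monte Carlo estimation [11].

THEOREM 5. *There is an absolute constant $C$ such that, for every $\beta\in[0,1/2]$ and every nonempty stream, $|\hat N-n|\le Cn^{(1+\beta)/2}$ with probability at least $2/3$, and the expected size of the sketch is at most $Cn^{1-\beta}$.*

PROOF. Let $Z_j$ be the number of distinct items that occur in phases up to $j$. These items precede the first item with $\rho>j$. Thus $Z_j\le n$, and comparison with a geometric variable gives $\mathbb EZ_j^2\le2\cdot4^j$. The final phase $\varphi$ satisfies
$$P(\varphi\le z)\le e^{-n2^{-z}},\qquad P(\varphi>z)\le n2^{-z} \tag{9}$$
for all integers $z\ge0$.

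*Error.* Condition on $\rho$ and put $i=\varphi$. Each of the first $k_{ij}$ cells is watched from phase $j$ onward. It therefore has stamp $j$ exactly when its last hit was in phase $j$. Let $p_j$ be the probability of this event. Then $p_j\le Z_j2^{-i}$, and $\sum_jp_j$ equals $p=1-(1-2^{-i})^n$.

The event requires that the items last seen in phase $j$ hit the cell and that the items last seen later miss it. These two sets of items are disjoint, and each requirement is negatively correlated across two cells. Hence $Y_j/k_{ij}$ has mean $p_j$ and variance at most $p_j/k_{ij}$. It follows that
$$\mathbb E\left(|\hat p-p|\mid\rho\right)\le2^{-(1-\beta)i/2}\sum_{j\le i}2^{-(i-j)/4}\sqrt{Z_j2^{-j}}. \tag{10}$$

By (9), the event $\mathcal G=\{n/3\le2^i\le40n\}$ has probability at least $0.9$. On $\mathcal G$ we have $p\le63/64$, so $|\hat N-n|\le64\cdot2^i|\hat p-p|$. Also on $\mathcal G$, the sum in (10) is at most
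$$\sum_{2^j\le40n}(3\cdot2^j/n)^{1/4}\sqrt{Z_j2^{-j}},$$
which has bounded expectation. Thus $\mathbb E(|\hat N-n|1_{\mathcal G})=O(n^{(1+\beta)/2})$, and Markov's inequality gives the error bound.

*Size.* Condition on $\rho$ and put $j=\varphi$. Write $j$ in unary. For each stamped cell of table $i=j+d$, write $d$ and the age of the stamp in unary. Then write the gap from the previous stamped cell of that table in $O(1+\log\text{gap})$ bits.

Let $\Gamma=1+|\log_2(2^j/n)|$. If $b$ of the $k=k_{ij}$ watched cells are stamped, concavity bounds the cost of the gaps by $O(b+b\ln(k/b))$. Since $\ln z\le z$,
$$b\ln(k/b)\le b(d+\Gamma)+nk2^{-i}.$$
The mean of $b$ is at most $nk2^{-i}$, and the mean total age is at most $k2^{-i}\sum_{l<j}Z_l$. Moreover $k2^{-i}\le2\cdot2^{-\beta j-d/2}$. Summing over $d$, the conditional expected size is
$$O\Big(j+2^{-\beta j}\big(n\Gamma+\sum_{2^l\le n}Z_l\big)\Big).$$
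The last sum has second moment $O(n^2)$, and $2^{-\beta j}\le n^{-\beta}(1+n2^{-j})$. By (9), both $\Gamma$ and $n2^{-j}$ have bounded second moments. The Cauchy–Schwarz inequality gives expected size $O(n^{1-\beta}+\log n)=O(n^{1-\beta})$. □

### 5.2 Regrowing versus area cutting

An area cutting process is an approximate membership filter whose false positive rate is the area already cut. Accurate counting forces the uncut area to shrink slowly. The filter lower bounds of Lovett and Porat [15] and of Pagh, Segev and Wieder [16] show why slow shrinking is expensive. The proof below uses an entropy form of their argument.

THEOREM 6. *Let $C\ge1$, $\beta\in[0,1/2]$, $N\ge2$ and $U\ge200N^2$. Suppose that on every stream with $1\le n\le N$, an area cutting process has error at most $Cn^{(1+\beta)/2}$ with probability at least $2/3$ and has expected size at most $\Lambda n^{1-\beta}$. Then*
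$$\Lambda\ge c\,\ln\frac1{\beta+c'/\ln N},$$
*where $c,c'>0$ depend only on $C$.*

PROOF. By enlarging $c'$, we may assume that $N$ is large in terms of $C$. Present independent uniform items $X_1,X_2,\dots$. Let $S_t$ be the state after $t$ items, let $Q_t=|F(S_t)|/U$, and let $q_t=\mathbb EQ_t$, averaged also over the seed.

*The area stays large.* Let $(60C)^4\le t\le N/2$ and $\delta=30Ct^{-(1-\beta)/2}\le1/2$. Follow the first $t$ items by a $\pm$ run of $t$ steps over $[U]$. As in theorem 3, the cardinality is within $\delta t/2$ of $(\frac32\pm\delta)t$ with probability at least $0.99$. The permitted error is less than $\delta t/2$, so the estimate distinguishes the runs with advantage at least $0.3$. By (5), $0.09\le16\delta^2tq_t$. Thus
$$q_t\ge c_1t^{-\beta} \tag{11}$$
for a constant $c_1>0$ depending only on $C$.

*Slow cutting costs entropy.* Let $i<2t$, and condition on the seed, on $X_1,\dots,X_i$ and on $S_{2t}$. By lemma 1, the item $X_{i+1}$ avoids $F(S_{2t})\subseteq F(S_i)$. Let $\pi$ be its conditional probability of lying in $F(S_i)$. The divergence of its conditional law from the uniform law is at least
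$$\pi\ln\frac{\pi}{Q_i-Q_{2t}}+(1-\pi)\ln\frac{1-\pi}{1-Q_i}.$$
We have $\mathbb E\pi=q_i$, and $x\ln(x/y)$ is jointly convex. The expected divergence is therefore at least $q_i\ln(q_i/(q_i-q_{2t}))$. This expected divergence is $I(X_{i+1};S_{2t}\mid X_1,\dots,X_i,\text{seed})$. Summing over $t\le i<2t$ and using $q_t\ge q_i\ge q_{2t}$ gives
$$\Lambda(2t)^{1-\beta}\ge H(S_{2t}\mid\text{seed})\ge t\,q_{2t}\ln\frac1{1-q_{2t}/q_t}. \tag{12}$$

Finally, consider the powers of two between $(60C)^4$ and $N/2$. By (11), $\ln q_t$ falls by at most $\beta\ln N+O(1)$ over these $\log_2N-O(1)$ doublings. Some doubling therefore has
$$1-q_{2t}/q_t\le\ln(q_t/q_{2t})\le\beta+c'/\ln N.$$
Substituting this and (11) into (12) proves the theorem. □

## 6. DISCUSSION AND FUTURE WORK

For point queries, the cost of ignoring duplicates is a factor $\min\{1/\epsilon,A/B\}$, up to polylogarithmic terms. This factor is 1 for the $\ell_1$ and $\ell_\infty$ norms. It can be polynomial in $K$ for every fixed $p$ strictly between them.

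Several questions remain. The lower bounds for norm estimation hold for every symmetric norm, but matching algorithms are given here only for $\ell_p$ with integer $p\ge2$. The logarithmic factors in table 1 are not optimized, and the algorithms have not been evaluated experimentally.

This paper also does not settle the case of a single count at fixed relative error. There, area cutting processes already attain the optimal order of space under ideal hashing [17, 18]. Whether reacting to duplicates improves on their best possible leading constant is left open.

## 7. CONCLUSION

Area cutting processes describe all sketches that ignore duplicates, but they do not include all space-optimal distinct counters. For grouped counts, letting the uncut area grow back attains the one-pass optimum for point queries under every symmetric norm, up to polylogarithmic factors. It can use polynomially less space than any area cutting process or mergeable summary. For a single count with error $O(\sqrt n)$ and ideal hashing, the same idea removes a $\log\log N$ factor that no area cutting process can avoid.
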